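\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\Gd}{G^{\mathrm{dem}}}
\newcommand{\Gi}{G^{\mathrm{int}}}

\begin{document}
\pagestyle{plain}

\title{Private Window Retrieval: Capacity in the Plane and on Narrow Cylinders, and a Sharp Wrap-Around Threshold for Linear Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study \emph{Private Window Retrieval (PWR)}, in which a user privately retrieves a box of adjacent messages from an array replicated on $N\ge2$ non-colluding servers. The array has up to two ordinary axes and one cyclic axis, along which the window covers $D$ of $K$ positions and may wrap around. The case of a single ordinary axis is private contiguous-block retrieval. We derive a closed-form upper bound on the rate of all single-round, zero-error schemes, and prove that it is the capacity whenever $K\le3D$ or $D\mid K$. This includes rectangular windows in the plane, for all sizes. The bound can be strictly stronger than the general converse for structured demands, and for $2D<K<3D$ it is approached by a new scheme based on banded random matrices. We also prove that the condition is sharp for linear schemes: when $K>3D$ and $D\nmid K$, their rates are bounded away from the formula. The capacity in that regime remains open.
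\end{abstract}

\section{Introduction}
This paper studies the \emph{Private Window Retrieval (PWR)} problem. Messages are arranged in an array, and each of $N$ non-colluding servers holds a copy. A user wants all messages in a window of publicly known shape, and no server may learn where the window lies. One axis of the array is cyclic, and the window may wrap around it. The capacity is the supremum of the ratio of desired symbols to downloaded symbols.

Range queries often take this form. A map client requests a rectangle of tiles. A reader of a circular buffer requests a block that may cross the end of the buffer. A viewer of panoramic video requests ranges of longitude, latitude and time, and longitude is cyclic.

PWR is a variant of Private Information Retrieval (PIR)~\cite{SJ,TSC}. The closest work is that of Issa and Heidarzadeh~\cite{PCBR}, who found the optimal rate of Private Contiguous-Block Retrieval (PCBR), the case of one axis without wrap-around. In~\cite{PSSR}, they gave a converse for arbitrary demand families, which we call the \emph{permutation bound}. They left its tightness open, even for families given by regular graphs. Any multi-message PIR (MPIR) scheme~\cite{BU,HWS} can also be used for PWR. On a ring of $K$ messages with windows of length $D$, the schemes of~\cite{BU} are optimal when $K\le2D$ or $D\mid K$.

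The scheme of~\cite{PCBR} splits the messages into residue classes modulo $D$, so that every block contains one message from each class. On a ring with $D\nmid K$, no partition has this property. In the plane such a partition exists, but a matching converse must account for up to four class sizes at once.

We determine the capacity for two ordinary axes of any size together with a cyclic axis satisfying $K\le3D$ or $D\mid K$. The formula is a composition. The cyclic axis replaces $1/N$ by a number $\tau\le1/N$, which is then substituted into a polynomial determined by the ordinary axes. The converse holds for nonlinear schemes as well, and the achievable schemes are linear.

We also show that linear schemes cannot approach the formula for any other $K$ and $D$. In particular, allowing the $D-1$ wrap-around blocks in PCBR leaves the linear capacity unchanged if and only if $K\le3D$ or $D\mid K$.

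\section{Problem Setup}
We write $[i:j]=\{i,\dots,j\}$. An \emph{arc} of length $\ell\le K$ in $\Z_K$ is a set $[j,j+\ell)=\{j,\dots,j+\ell-1\}$, taken modulo $K$. We fix a prime power $q$ and measure entropy in $q$-ary units.

Fix integers $N\ge2$, $1\le D\le K$, and $1\le D_i\le K_i$ for $i=1,2$. Let $\Omega=[0:K_1-1]\times[0:K_2-1]$. A \emph{rectangle} is a subset of $\Omega$ that is a product of intervals of lengths $D_1$ and $D_2$. A \emph{window} is the product of an arc of length $D$ and a rectangle. An axis is removed by setting both of its parameters to $1$.

The messages $\mathbf X_i$, $i\in\Z_K\times\Omega$, are independent and uniform over $\F_q^L$. We write $\mathbf X_S$ for those indexed by $S$, and $\mathbf X$ for all of them. To retrieve a window $W$, the user draws queries $\mathbf Q=(\mathbf Q_1,\dots,\mathbf Q_N)$ independently of $\mathbf X$. Server $n$ returns an answer $\mathbf A_n$, which is a function of $(\mathbf Q_n,\mathbf X)$. Let $\mathbf A=(\mathbf A_1,\dots,\mathbf A_N)$. We require:
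\begin{itemize}
\item \emph{Correctness:} $H(\mathbf X_W|\mathbf Q,\mathbf A)=0$ for every window $W$.
\item \emph{Privacy:} for each $n$, the distribution of $(\mathbf Q_n,\mathbf A_n,\mathbf X)$ does not depend on $W$.
\end{itemize}
Messages outside $W$ are called \emph{interference}. The \emph{rate} is
\[
\frac{DD_1D_2L}{\sum_{n=1}^N H(\mathbf A_n|\mathbf Q_n)}.
\]
The \emph{capacity} $C$ is the supremum of the rate over all $L$ and all schemes. A scheme is \emph{linear} if, for each query, the answer is an $\F_q$-linear function of $\mathbf X$. The supremum over linear schemes is $C_{\mathrm{lin}}$. Linear schemes include the balanced $\{0,1\}$-linear schemes of~\cite{PCBR,PSSR}.

\section{Main Results}
Write $K=fD+r$ with $0\le r<D$, and $K_i=f_iD_i+r_i$ with $0\le r_i<D_i$. Set $t=1/N$, $\theta=r/D$ and $\theta_i=r_i/D_i$. Define
\[
\tau=(1-\theta)t^f+\theta t^{f+1},
\]
\begin{align*}
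\Psi(x)={}&(1-\theta_1)(1-\theta_2)x^{f_1f_2}+\theta_1(1-\theta_2)x^{(f_1+1)f_2}\\
&+(1-\theta_1)\theta_2x^{f_1(f_2+1)}+\theta_1\theta_2x^{(f_1+1)(f_2+1)},
\end{align*}
and
\begin{equation}\label{eq:R}
R=\frac{1-1/N}{1-\Psi(\tau)}.
\end{equation}

\begin{theorem}\label{thm:cap}
For all parameters, $C\le R$. If $K\le3D$ or $D\mid K$, then $C=C_{\mathrm{lin}}=R$.
\end{theorem}

The converse removes a whole ring of windows at each step, in a staircase order. The scheme is first built for one ring, and rings are then combined by a tensor product.

\begin{theorem}\label{thm:lin}
Suppose that $K>3D$ and $D\nmid K$, and let $g=\lceil K_1/D_1\rceil\lceil K_2/D_2\rceil$. Then
\[
\frac1{C_{\mathrm{lin}}}\ge\frac1R+\frac{\tau^{g-1}}{14D^2D_1D_2N^{f+1}}.
\]
Consequently, $C_{\mathrm{lin}}=R$ if and only if $K\le3D$ or $D\mid K$.
\end{theorem}

\begin{remark}
For $K=D=1$ we have $\tau=1/N$, and Theorem~\ref{thm:cap} gives the capacity of planar window retrieval for all sizes. Taking also $K_2=D_2=1$ recovers the rate in~\cite{PCBR}. For a single ring, $\Psi(x)=x$ and
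\begin{equation}\label{eq:ringcost}
\frac1R=\frac{1-\tau}{1-t}=1+t+\dots+t^{f-1}+\theta t^f,
\end{equation}
so $R$ equals the PCBR rate for the same $N$, $K$ and $D$.
\end{remark}

\begin{remark}
On a cylinder, the capacity can be strictly below both the planar capacity and the permutation bound, even when $K<3D$. Section~\ref{sec:ex} gives an example.
\end{remark}

\begin{remark}
When $K<3D$ and $D\nmid K$, our schemes approach $R$ as $L$ grows. We do not require equal answer lengths or minimize subpacketization. Theorem~\ref{thm:lin} does not determine $C_{\mathrm{lin}}$ beyond the threshold, and it does not apply to nonlinear schemes. Arrays with two cyclic axes or three ordinary axes are not treated.
\end{remark}

\section{Converse Proofs}
For a scheme and a set $T\subseteq\Z_K\times\Omega$, define
\[
\rho(T)=\frac1L\sum_{n=1}^N H(\mathbf A_n|\mathbf Q_n,\mathbf X_{T^c}).
\]
By privacy, $\rho$ does not depend on the demand. We have $\rho(\emptyset)=0$, and the rate is $DD_1D_2/\rho(\Z_K\times\Omega)$.

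\subsection{Upper Bounding the Achievable Rate}
Inequality~\eqref{eq:step} below is the standard step of~\cite{SJ,BU,PSSR}. Iterating it along an ordering of the windows gives the permutation bound.

\begin{lemma}\label{lem:basic}
The function $\rho$ is submodular. For every set $T$ and every window $W$,
\begin{equation}\label{eq:step}
\rho(T)\ge|T\cap W|+t\rho(T\setminus W).
\end{equation}
\end{lemma}
\begin{proof}
The function $H(\mathbf A_n|\mathbf Q_n,\mathbf X_S)=H(\mathbf A_n,\mathbf X_S|\mathbf Q_n)-|S|L$ is submodular in $S$, and hence in $S^c$. It is unchanged if $\mathbf Q_n$ is replaced by $\mathbf Q$. For the demand $W$, correctness gives
\begin{align*}
L\rho(T)&\ge H(\mathbf A|\mathbf Q,\mathbf X_{T^c})\\
&=|T\cap W|L+H(\mathbf A|\mathbf Q,\mathbf X_{T^c\cup W}).
\end{align*}
The last entropy is at least the average of the $N$ single-answer entropies, which is $tL\rho(T\setminus W)$.
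\end{proof}

For $U\subseteq\Omega$, let $\sigma(U)=\rho(\Z_K\times U)$. This function obeys the analogue of~\eqref{eq:step} with $\tau$ in place of $t$. The averaging in the proof is of the sliding-window type used in~\cite{JML}.

\begin{lemma}\label{lem:ring}
For every $U\subseteq\Omega$ and every rectangle $V$,
\[
\sigma(U)\ge D\,\frac{1-\tau}{1-t}\,|U\cap V|+\tau\sigma(U\setminus V).
\]
\end{lemma}
\begin{proof}
Let $w=|U\cap V|$ and $T_0=\Z_K\times(U\setminus V)$. For $\ell\in[0:K]$, put
\[
\bar\rho(\ell)=\frac1K\sum_{j\in\Z_K}\rho\bigl(T_0\cup([j,j+\ell)\times(U\cap V))\bigr).
\]
Then $\bar\rho(0)=\sigma(U\setminus V)$ and $\bar\rho(K)=\sigma(U)$. Submodularity, applied to the arcs starting at $j$ and $j+1$, shows that $\bar\rho$ is concave. By~\eqref{eq:step}, $\bar\rho(\ell)\ge Dw+t\bar\rho(\ell-D)$ for $\ell\ge D$. Therefore
\begin{align*}
\bar\rho(K)&\ge Dw(1+\dots+t^{f-1})+t^f\bar\rho(r),\\
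\bar\rho(r)&\ge(1-\theta)\bar\rho(0)+\theta\bar\rho(D)\\
&\ge rw+(1-\theta+\theta t)\bar\rho(0).
\end{align*}
Substitute the second bound into the first and use~\eqref{eq:ringcost}.
\end{proof}

Partition $\Omega$ into $D_1D_2$ \emph{classes} according to the residues $(u,v)$ of the coordinates modulo $(D_1,D_2)$. Each rectangle contains exactly one point of each class. Give the class $(u,v)$ the \emph{type} $(a,b)\in\{0,1\}^2$, where $a=1$ if and only if $u<r_1$, and $b=1$ if and only if $v<r_2$. Such a class has $(f_1+a)(f_2+b)$ points. Summing over the classes $P$ gives
\begin{equation}\label{eq:classes}
\sum_P x^{|P|}=D_1D_2\Psi(x).
\end{equation}
The next lemma shows that this partition is saturated in the sense of Greene and Kleitman~\cite{GK}, and that a single sequence of rectangles attains all the coverage bounds.

\begin{lemma}\label{lem:stair}
There are rectangles $V_1,V_2,\dots$ such that every class $P$ is covered by $V_1,\dots,V_{|P|}$.
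\end{lemma}
\begin{proof}
By symmetry, assume $f_1\le f_2$. Label the point $(u+iD_1,v+jD_2)$ of a class by $(i,j)$. For $0\le i<f_1$ and $0\le j<f_2$, let $V^-_{i,j}$ and $V^+_{i,j}$ be the rectangles with lowest corners $(iD_1,jD_2)$ and $(iD_1+r_1,jD_2+r_2)$. In a class of type $(a,b)$, they contain the points labeled $(i,j)$ and $(i+a,j+b)$, respectively. List rectangles in three stages:
\begin{enumerate}
\item $V^-_{i,j}$ for $i+j<f_1$, and $V^+_{i,j}$ for $i+j\ge f_1$;
\item $V^+_{i,j}$ for $i+j=f_1-1$;
\item $V^-_{0,j}$ for $f_1\le j<f_2$.
\end{enumerate}
After these stages the list has length $f_1f_2$, $f_1(f_2+1)$ and $(f_1+1)f_2$, respectively.

Stage~1 covers each class of type $(0,0)$. For any other type, the rectangles $V^-$ in stage~1 select labels with sum less than $f_1$, and the rectangles $V^+$ in stages~1 and~2 select labels with sum at least $f_1$. All these labels are therefore distinct, so type $(0,1)$ is covered after stage~2.

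If $a=1$, the labels selected in stage~3 are also new: their sum is at least $f_1$, and no $V^+$ selects a label with first coordinate $0$. Thus type $(1,0)$ is covered after stage~3, and exactly $f_1+1$ labels of type $(1,1)$ remain. The points of type $(1,1)$ with a given label form an $r_1\times r_2$ box, which lies in some rectangle. Append one such rectangle for each remaining label.
\end{proof}

In this sequence, $V_j$ covers a new point of $P$ exactly when $j\le|P|$. Iterating Lemma~\ref{lem:ring} along the sequence and using~\eqref{eq:classes}, we obtain
\begin{equation}\label{eq:iter}
\sigma(\Omega)\ge D\,\frac{1-\tau}{1-t}\sum_P\sum_{j=1}^{|P|}\tau^{j-1}=\frac{DD_1D_2}{R}.
\end{equation}
Hence $C\le R$.

\subsection{Upper Bounding the Rate of Linear Schemes}
We now prove Theorem~\ref{thm:lin}, so $f\ge3$ and $1\le r<D$. We first treat a single ring, with $\Omega$ a point, and call its windows \emph{blocks}.

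The user may apply a uniformly random rotation to the indices and announce it to the servers. This preserves linearity, privacy and rate, so we assume that $\rho$ is rotation invariant. Define
\[
\rho_0(jD+i)=D(1+\dots+t^{j-1})+it^j,\qquad 0\le i\le D.
\]
Call $T$ \emph{tiled} if it is a disjoint union of blocks and one arc of length at most $D$. By~\eqref{eq:step},
\begin{equation}\label{eq:tiled}
\rho(T)\ge\rho_0(|T|)\quad\text{for every tiled }T.
\end{equation}
Let $E(\ell)=\rho([0,\ell))-\rho_0(\ell)\ge0$, and put $\delta=E(K)$ and $\eta=DN\delta$. We will show that
\begin{equation}\label{eq:gap}
\delta\ge\frac{t^{f+1}}{14D}.
\end{equation}

By~\eqref{eq:step}, $E(\ell+D)\ge tE(\ell)$, and in particular $E(K-D)\le N\delta$. On $[(f-1)D:fD]$, the function $\rho_0$ is affine, so $E$ is concave and nonnegative. The point $K-D$ is interior to this range. Hence
\begin{equation}\label{eq:arcs}
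E(\ell)\le\eta\quad\text{for }(f-1)D\le\ell\le fD.
\end{equation}

Let $\cA_n$ be the row space of the matrix applied by server $n$. For a space $\cA$ of row vectors, let $\cA|_T$ be its projection onto the coordinates of the messages in $T$. Let $\cA(S)$ be the subspace of vectors supported on the messages in $S$. Then $L\rho(T)=\sum_n\mathbb E\dim\cA_n|_T$.

For a block $W$ and $T\subseteq W^c$, denote the slack in~\eqref{eq:step} by
\[
s_W(T)=\rho(T\cup W)-D-t\rho(T).
\]
Let the demand be $W$, and put $\Sigma=\sum_n\cA_n$. Let $\kappa(T)$ be the dimension of the space of tuples in $\bigoplus_n\cA_n|_{T\cup W}$ whose sum is zero, and let
\[
\mu(T)=\frac1N\sum_n\dim\bigl(\Sigma|_T/\cA_n|_T\bigr).
\]
By correctness, $\Sigma$ contains every vector supported on $W$, so $\dim\Sigma|_{T\cup W}=DL+\dim\Sigma|_T$. It follows that
\begin{equation}\label{eq:split}
Ls_W(T)=\mathbb E\kappa(T)+\mathbb E\mu(T).
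\end{equation}
Projections are surjective, so $\mu$ is nondecreasing. Thus
\begin{equation}\label{eq:mu}
\mathbb E\mu(T)\le\mathbb E\mu(W^c)\le Ls_W(W^c)\le L\delta.
\end{equation}
A tuple on $T_1\cup T_2\cup W$ is determined by its projections onto $T_1\cup W$ and $T_2\cup W$, so $\kappa$ is subadditive. This gives an inequality of Ingleton type~\cite{Ing}:
\begin{equation}\label{eq:subadd}
s_W(T_1\cup T_2)\le s_W(T_1)+s_W(T_2)+\delta.
\end{equation}

For $S\subseteq\Z_K$, write $e(S)=\rho(S^c)-\rho_0(K-|S|)$. The next lemma is where $f\ge3$ is needed.

\begin{lemma}\label{lem:two}
Let $J,Z',I,Z$ be consecutive arcs partitioning $\Z_K$, with $|Z|=|Z'|=r$ and $|J|=jD$ for some $j\in[1:f-2]$. Then $e(Z\cup Z')\le(2N+1)\eta+2\delta$.
\end{lemma}
\begin{proof}
Split $J$ into blocks $W_1,\dots,W_j$. For $T\subseteq I$, let
\begin{align*}
F(T)&=\rho(J\cup T)-\rho_0(jD)-t^j\rho(T)\\
&=\sum_{i=1}^j t^{i-1}s_{W_i}(T\cup W_{i+1}\cup\dots\cup W_j).
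\end{align*}
We have $|I|=(f-j)D-r$ and $f-j\ge2$. Hence $I$ is the union of its prefix $I_1$ and its suffix $I_2$, each of length $(f-j-1)D$. By~\eqref{eq:subadd},
\[
F(I)\le F(I_1)+F(I_2)+2\delta.
\]
The set $(I\setminus I_1)\cup Z$ is a block, and adding it to $J\cup I_1$ gives an arc of length $fD$. By~\eqref{eq:tiled},~\eqref{eq:step} and~\eqref{eq:arcs},
\[
F(I_1)\le\rho(J\cup I_1)-\rho_0((f-1)D)\le NE(fD)\le N\eta.
\]
The same holds for $I_2$. Finally, $e(Z\cup Z')=F(I)+t^jE(|I|)$, and $t^jE(|I|)\le E(fD-r)\le\eta$.
\end{proof}

Now fix the arcs
\begin{gather*}
W=[D,2D),\quad W'=[-r,D-r),\quad Z=[-r,0),\\
S=[D,D+r),\qquad S'=[2D-r,2D),
\end{gather*}
and the index $x=2D-1$. Then $x\in S'$, while $x\notin W'\cup S$. Lemma~\ref{lem:two} bounds $e(Z\cup S)$, with $J=[0,D)$, and it bounds $e(Z\cup S')$, with $J=[2D,K-r)$. Define
\[
Y_n=\cA_n(W'\cup S')|_{\{x\}},\qquad Y'_n=\cA_n(W)|_{\{x\}}.
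\]
The rest of the proof makes the following conflict quantitative. If $\delta=0$, then $Y_n\subseteq Y'_n$. For the demand $W'$, the spaces $Y_n$ would all coincide, while the spaces $Y'_n$ would be independent. This is impossible unless $Y_n=0$.

\emph{Step 1: the size of $Y_n$.} Let $y=\frac1L\sum_n\mathbb E\dim Y_n$ and $T^*=(W'\cup S')^c$. Then $y=\rho(T^*\cup\{x\})-\rho(T^*)$. The set $T^*$ consists of $f-1$ disjoint blocks. By~\eqref{eq:tiled},
\begin{equation}\label{eq:y}
y\ge t^{f-1}-e(W'\cup S'),\qquad e(W'\cup S')\ge0.
\end{equation}

\emph{Step 2: $Y_n$ is nearly contained in $Y'_n$.} For sets $S_1,S_2$, take the codimension of $\cA_n(S_1)+\cA_n(S_2)$ in $\cA_n(S_1\cup S_2)$. Let $\xi(S_1,S_2)$ be its expectation, summed over $n$ and divided by $L$. If $|S_1\cap S_2|\ge r$ and $|S_1\cup S_2|\le D+r$, the terms in $\rho_0$ cancel, and
\[
\xi(S_1,S_2)=e(S_1)+e(S_2)-e(S_1\cup S_2)-e(S_1\cap S_2).
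\]
Put $\xi_1=\xi(W',Z\cup S')$ and $\xi_2=\xi(W,Z\cup S)$. The complements of $Z$, $S$ and $Z\cup W$ are tiled, and $e(W)=e(W')\le N\delta$. Hence
\begin{equation}\label{eq:xi}
\begin{aligned}
\xi_1&\le N\delta+e(Z\cup S')-e(W'\cup S'),\\
\xi_2&\le N\delta+e(Z\cup S).
\end{aligned}
\end{equation}
Since $x\notin W'$, the codimension of $\cA_n(Z\cup S')|_{\{x\}}$ in $Y_n$ is at most the codimension counted in $\xi_1$. This subspace also lies in $\cA_n(Z\cup W)|_{\{x\}}$. Since $x\notin Z\cup S$, the codimension of $Y'_n$ in the latter space is at most the one counted in $\xi_2$. Therefore
\begin{equation}\label{eq:low}
\frac1L\sum_n\mathbb E\dim(Y_n\cap Y'_n)\ge y-\xi_1-\xi_2.
\end{equation}

\emph{Step 3: comparing servers.} Let the demand be $W'$, and define $\Sigma$, $\kappa$ and $\mu$ accordingly. Put $B=\Sigma|_{W'^c}$, $B_n=\cA_n|_{W'^c}$ and $Y=B(S')|_{\{x\}}$. Then $Y_n=B_n(S')|_{\{x\}}$ is a subspace of $Y$ of codimension at most $\dim(B/B_n)$. Averaging over $n$ and using~\eqref{eq:mu} gives
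\[
\mathbb E\dim Y\le L(ty+\delta).
\]
Let $T=[2D-1,K-r)$. The set $T\cup W'$ is an arc of length $(f-1)D+1$, so $s_{W'}(T)\le\eta$ by~\eqref{eq:arcs}. This arc meets $W$ only in $x$, so $Y'_n$ embeds in $\cA_n|_{T\cup W'}$ by padding with zeros. Thus the sum map $\bigoplus_n(Y_n\cap Y'_n)\to Y$ has a kernel of dimension at most $\kappa(T)$. By~\eqref{eq:split},
\begin{equation}\label{eq:up}
\frac1L\sum_n\mathbb E\dim(Y_n\cap Y'_n)\le ty+\delta+\eta.
\end{equation}

Combining~\eqref{eq:y}--\eqref{eq:up} with Lemma~\ref{lem:two}, we get
\[
(1-t)t^{f-1}\le(4N+3)\eta+(2N+5)\delta\le7DN^2\delta,
\]
where the last step uses $N,D\ge2$. Since $1-t\ge1/2$, this proves~\eqref{eq:gap}.

For general $\Omega$, the largest class has $g$ points. Let $U$ be the set left uncovered by $V_1,\dots,V_{g-1}$ in Lemma~\ref{lem:stair}, so $\emptyset\ne U\subseteq V_g$. Set all messages outside $\Z_K\times U$ to zero and keep only the windows whose rectangle is $V_g$. This gives a linear scheme for one ring, with messages of length $|U|L$. By~\eqref{eq:gap},
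\[
\sigma(U)\ge|U|\Bigl(D\,\frac{1-\tau}{1-t}+\frac{t^{f+1}}{14D}\Bigr).
\]
Using this in the last step of~\eqref{eq:iter} adds at least $\tau^{g-1}t^{f+1}/(14D)$ to its right side. Dividing by $DD_1D_2$ proves Theorem~\ref{thm:lin}.

\section{Achievability Proofs}
We work over a finite extension $\F$ of $\F_q$, whose symbols are groups of message symbols. Every $\F$-linear scheme is $\F_q$-linear.

\subsection{Combining Schemes}
The following form of scheme generalizes that of Tian, Sun and Chen~\cite{TSC}. Consider a family of demands of size $m$, with messages in $\F^\ell$ and $m\ell=(N-1)\omega$. A \emph{difference scheme} consists of a random matrix $M$, with $\omega$ rows and $\ell$ columns per message, and for each demand $W$ a joint distribution of matrices $M_1,\dots,M_N$ such that:
\begin{itemize}
\item[(i)] each $M_n$ is distributed as $M$;
\item[(ii)] the $M_n$ agree on all columns outside $W$;
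\item[(iii)] except with probability at most $\varepsilon$ over the matrices, the differences $(M_n-M_1)\mathbf X$, $n\in[2:N]$, determine $\mathbf X_W$.
\end{itemize}
Server $n$ receives $M_n$ and returns $M_n\mathbf X$. The \emph{deficiency} is $\pi=1-\mathbb E[\operatorname{rank}M]/\omega$. The total download is $N\omega(1-\pi)$ symbols, or
\begin{equation}\label{eq:cost}
m\,\frac{1-\pi}{1-t}
\end{equation}
in units of one message.

\begin{lemma}\label{lem:tensor}
Suppose a family has a difference scheme with deficiency $\pi$. Take $k$ disjoint copies of its messages, and let the user request a demand from any one copy. The resulting family has a difference scheme with deficiency $\pi^k$ and the same $\varepsilon$.
\end{lemma}
\begin{proof}
Use messages of length $\ell\omega^{k-1}$ and independent copies $M^{(1)},\dots,M^{(k)}$ of $M$. With $\mathbf X^{(j)}$ denoting the $j$th copy of the messages, the answer is
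\[
\sum_{j=1}^k\bigl(I_\omega^{\otimes(j-1)}\otimes M^{(j)}\otimes I_\omega^{\otimes(k-j)}\bigr)\mathbf X^{(j)}.
\]
The cokernel of this map is the tensor product of the cokernels of the $M^{(j)}$, so the deficiency is $\pi^k$. For a demand in copy $j$, use the given joint distribution in position $j$, and give all servers the same matrices in the other positions. The other copies cancel in the differences. What remains is $\omega^{k-1}$ parallel instances of (iii), all with the same matrices.
\end{proof}

\begin{lemma}\label{lem:zero}
Suppose a private linear scheme draws, for each demand, an undecodable query tuple with probability at most $\varepsilon$. Then there is a private linear scheme with zero error whose download is larger by at most $\varepsilon NKK_1K_2$ messages.
\end{lemma}
\begin{proof}
Let $\star$ be the query for the entire database, and let $\varepsilon_W$ be the failure probability for $W$. Replace each undecodable tuple $(Q_1,\dots,Q_N)$ by the two tuples $(\star,Q_2,\dots,Q_N)$ and $(Q_1,\star,\dots,\star)$, each with the original weight. Add $(\star,\dots,\star)$ with weight $\varepsilon-\varepsilon_W$, and divide all weights by $1+\varepsilon$. Every tuple is now decodable. For every $W$, each server receives $\star$ with probability $\varepsilon/(1+\varepsilon)$, and otherwise receives a query with its original distribution.
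\end{proof}

\subsection{Achievable Scheme for $D\mid K$}
As in~\cite{PCBR}, we split by residues. For each class $P$, divide $\Z_K\times P$ into $D$ sets according to the first coordinate modulo $D$. Each set has $f|P|$ messages and meets every window in exactly one.

A single message has a difference scheme with $\omega=1$, $\ell=N-1$, $\pi=t$ and $\varepsilon=0$: assign the zero row and the $N-1$ unit rows to the servers in uniformly random order. By Lemma~\ref{lem:tensor}, each of our sets has a difference scheme of deficiency $t^{f|P|}=\tau^{|P|}$. We run these schemes independently.

\subsection{Achievable Scheme for $K<3D$ and $D\nmid K$}\label{sec:ringscheme}
We construct a difference scheme for one ring. Here $f\in\{1,2\}$ and $1\le r<D$. Set
\[
(c,h)=\begin{cases}(1,0),&f=1,\\(N,r(N-1)),&f=2,\end{cases}
\]
and put $d=DNc$ and $p=(K-D)c-h$. Thus $p=r$ if $f=1$, and $p=DN+r$ if $f=2$. In both cases~\eqref{eq:ringcost} gives
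\begin{equation}\label{eq:count}
(N-1)(d+p)=Nd(1-\tau).
\end{equation}

\emph{A banded matrix.} Let $G$ have $d+p$ rows and $KNc$ columns. The columns form $Kc$ cyclically ordered \emph{cells} of $N$ columns each, and each message owns $c$ consecutive cells. For each $k\in\Z_{Kc}$, there is one \emph{short row}, supported on the cells $k,\dots,k+h$. The remaining $Dc(N-1)-h$ rows are \emph{dense} and may use every column. All permitted entries are independent and uniform over $\F$. For $f=1$, this pattern of singletons and dense combinations is that of~\cite{BU}.

\emph{The query.} Split each message into $N$ parts, each an $Nc\times(N-1)$ array over $\F$. Let $\omega=Nd$, so that $D\ell=(N-1)\omega$. Choose $s\in\Z_N^K$ uniformly, and let $\mathbf X^{s}$ be the $KNc\times(N-1)$ array that stacks part $s_i$ of each message $i$. Choose a uniformly random injective linear map
\[
\Gamma:\F^{(d+p)\times(N-1)}\to\F^{\omega},
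\]
which exists by~\eqref{eq:count}. The choices $s$, $G$ and $\Gamma$ are independent. Let $M$ be the matrix of the map $\mathbf X\mapsto\Gamma(G\mathbf X^{s})$.

\emph{The joint distribution.} For a demand $W$, split $G$ into its demand columns $\Gd$ and its interference columns $\Gi$. Let $\Lambda$ be the linear map $v\mapsto\Gamma(\Gi v)$. The user draws $s$ and $\Lambda$. It then draws $N$ pairs $(G_n,\Gamma_n)$ independently from the conditional distribution of $(G,\Gamma)$ given $\Lambda$. Server $n$ uses $(G_n,\Gamma_n)$, part $s_i+n$ of each message $i\in W$, and part $s_i$ of every other message.

\emph{The whole array.} For each class $P$, the set $\Z_K\times P$ consists of $|P|$ rings, and every window meets it in one block of one ring. We apply Lemma~\ref{lem:tensor} with $k=|P|$ and treat the classes independently.

\subsection{Proof of Achievable Rate}
By~\eqref{eq:count}, the ring scheme has deficiency at least $\tau$. In both regimes, we reach a common message length by reusing each query on several stripes of the messages. By~\eqref{eq:cost} and~\eqref{eq:classes}, the download is then at most
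\[
\sum_P D\,\frac{1-\tau^{|P|}}{1-t}=\frac{DD_1D_2}{R}
\]
messages. We show next that the ring scheme has $\varepsilon=O(1/|\F|)$. A union bound over the classes and Lemma~\ref{lem:zero} then give zero-error schemes whose rates tend to $R$ as $|\F|\to\infty$.

\subsection{Proof of Correctness}
Only the ring scheme remains to be checked. Property (ii) holds because all servers share $\Lambda$ and the interference parts. For (iii), we write \emph{w.h.p.} for probability $1-O(1/|\F|)$, with a constant depending only on $N$, $K$ and $D$. A nonzero polynomial of degree $b$ vanishes at a uniform point with probability at most $b/|\F|$~\cite{Sch}. In particular, a square submatrix of $G$ is nonsingular w.h.p.\ if its permitted entries contain a perfect matching of rows to columns.

Fix $W$ and number the interference cells $0,\dots,p+h-1$. Since $h<Dc$, the short rows meeting these cells are the distinct rows $k\in[-h:p+h-1]$. Call the rows $k\in[0:p-1]$ \emph{pure}. They are the short rows with no demand columns. Let $B$ be the row space of $\Gi$, and let $B[i:j]$ be its subspace of vectors supported on the cells $[i:j]$.

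The next lemma says that $B$ has a basis that uses the support of each pure row exactly $N$ times. Each server will supply one vector for each support.

\begin{lemma}\label{lem:band}
The following hold w.h.p.
\begin{itemize}
\item[(a)] The matrix $\Gd$ has full column rank $d$.
\item[(b)] The space $B$ has dimension $Np$, and it has a basis consisting of $N$ vectors from $B[k:k+h]$ for each $k\in[0:p-1]$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Exactly $d$ rows are not pure. Assign each short row that starts in a demand cell to its first cell. Assign each other non-pure short row to its last cell, which is a demand cell. No cell receives more than $2\le N$ rows, so these rows can be matched to distinct columns. The dense rows take the remaining columns.

(b) If $f=1$, then $\Gi$ has $Nr$ columns, one short row in each of its $r$ cells, and at least $(N-1)r$ dense rows. So w.h.p.\ $B$ is the whole space, and the unit vectors form the required basis.

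Let $f=2$, and note that $r+h=rN$ and $p\ge2r$. Discard the short rows lying inside $W$. The number of remaining rows of $\Gi$ is
\[
(p+2h)+(N-1)(DN-r)=Np.
\]
Number its $N(p+h)$ columns from $0$.

For $k\in[r:p-r]$, delete the $h$ cells $[k:k+h-1]$. We claim that the resulting square matrix has a perfect matching. Match each short row $j\in[-h:r-1]$ to column $j+h$. This column lies in cell $\lfloor(j+h)/N\rfloor$, which is less than $r$ and belongs to $[j:j+h]$. Match each row $j\in[r:k-1]$ to a column of cell $j$. The reflection of the cells sends row $j$ to row $p-1-j$, and replaces $k$ by $p-k$. Hence the same rule, reflected, matches the short rows $j\ge k$ to the right of the deleted cells. The dense rows take the remaining columns. Thus, w.h.p., $\dim B=Np$ and
\begin{equation}\label{eq:zero}
B[k:k+h-1]=0\quad\text{for all }k\in[r:p-r].
\end{equation}

Let $B^-$ be the span of the $rN$ short rows $j\in[-h:r-1]$, and let $B^+$ be the span of the $rN$ short rows $j\in[p-r:p+h-1]$. Consider the sum
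\[
B^-+\sum_{k=r}^{p-r-1}B[k:k+h]+B^+.
\]
It is direct by~\eqref{eq:zero}: the summands before position $k$ are supported on cells up to $k+h-1$, and the next summand is supported on cells from $k$ onward. Since $B$ has codimension $Nh$, each middle summand has dimension at least $N$. The dimensions add up to at least $Np$. So the sum equals $B$, and each middle summand has dimension exactly $N$.

It remains to choose bases of $B^\pm$. Index the rows spanning $B^-$ by $i=j+h\in[0:rN-1]$, so that row $i$ ends in cell $i$. The matching above shows that the diagonal entries $(i,i)$ are permitted. Hence, w.h.p., all leading principal minors are nonzero. Gaussian elimination then gives a basis whose $i$th vector vanishes on the columns before $i$ and on the cells after $i$. With $k=\lfloor i/N\rfloor$, we have
\[
i-k\le(k+1)(N-1)\le h,
\]
so this vector lies in $B[k:k+h]$. Each $k\in[0:r-1]$ occurs $N$ times. The reflected argument for $B^+$ handles $k\in[p-r:p-1]$.
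\end{proof}

The kernel of $\Lambda$ consists of the arrays whose columns are annihilated by $B$, so $\Lambda$ determines $B$. Given $G$, the map $\Lambda$ is uniform among the linear maps with this kernel. Hence the distribution of $G$ given $\Lambda$ is its distribution given $B$. Fix a $\Lambda$ for which $B$ satisfies (b). We need two facts.

First, \emph{the pure rows of the $N$ servers span $B$ w.h.p.} To see this, draw each row of each $\Gi_n$ independently and uniformly from the vectors of $B$ with the permitted support. The true distribution is this one, conditioned on the rows of each $\Gi_n$ spanning $B$. That event is possible, so a suitable minor is a nonzero polynomial, and the event holds w.h.p. By (b), the determinant of the $Np$ pure rows, written in a basis of $B$, is also a nonzero polynomial. It is therefore nonzero w.h.p., both before and after conditioning.

Second, \emph{$\bigcap_n\im\Gamma_n=\im\Lambda$ w.h.p.} Put $b=d-(N-1)p$. The quotient $\F^\omega/\im\Lambda$ has dimension $Nd-(N-1)Np=Nb$. In this quotient, the images of the $\Gamma_n$ are $N$ independent uniform subspaces of codimension $b$. They intersect trivially w.h.p.

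Assume both facts, and assume (a) for every $G_n$. The differences in (iii) are linear in the demand messages, so it suffices to show that they vanish only when those messages are zero. Let $x_n$ be the array of demand parts used by server $n$. Together, $x_1,\dots,x_N$ contain all demand symbols.

If the differences vanish, then the vectors $\Gamma_n(\Gd_nx_n)$ are all equal. By the second fact, their common value is $\Lambda v=\Gamma_n(\Gi_nv)$ for some $v$. Since $\Gamma_n$ is injective,
\[
\Gd_nx_n=\Gi_nv\quad\text{for every }n.
\]
The pure rows vanish on the demand columns, so they annihilate $v$. By the first fact, all of $B$ annihilates $v$. Hence $\Gd_nx_n=0$, and (a) gives $x_n=0$. This proves (iii).

\subsection{Proof of Privacy}
In the ring scheme, the part indices of each server are uniform and independent of $(G_n,\Gamma_n)$. The pair $(G_n,\Gamma_n)$ is drawn from the conditional distribution of $(G,\Gamma)$ given $\Lambda$, and $\Lambda$ is drawn from its own marginal. So the pair is distributed as $(G,\Gamma)$ for every demand, and (i) holds exactly. Lemma~\ref{lem:tensor} preserves (i), the component schemes are run independently, and Lemma~\ref{lem:zero} preserves privacy. This completes the proof of Theorem~\ref{thm:cap}.

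\section{An Illustrative Example}\label{sec:ex}
Let $N=2$, $K=5$ and $D=2$, with no ordinary axes. The demands are the five edges of a pentagon. Here $c=2$, $h=1$, $d=8$, $p=5$ and $\tau=3/16$.

Each message has $8$ symbols over $\F$, and each server uses $4$ of them, in two cells. The matrix $G$ has $13$ rows: $10$ short rows on pairs of adjacent cells, and $3$ dense rows.

For any demand, $3$ short rows lie inside the demand messages. The other $10$ rows span w.h.p.\ a $10$-dimensional space $B$ on the $12$ interference columns. The six interference cells form five adjacent pairs. Each pair supports a $2$-dimensional subspace of $B$, and $B$ is the direct sum of these five subspaces. Each server returns one pure combination from each of them. The user thus learns all the interference, subtracts it, and obtains $8$ demand symbols from each server.

The capacity is therefore $16/26=8/13$, the same as without wrap-around. The MPIR scheme of~\cite{HWS} has rate $82/135$ for these parameters, as reported in~\cite{PCBR}.

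Now add an ordinary axis with $K_1=3$ and $D_1=2$, so that the demands are $2\times2$ windows on a $5\times3$ cylinder. Then $\Psi(x)=(x+x^2)/2$, and
\[
C=\frac{1/2}{1-57/512}=\frac{256}{455}\approx0.5626.
\]
For the planar $5\times3$ array, the class sizes are $2,3,4,6$, and Theorem~\ref{thm:cap} gives $128/227\approx0.5639$. The permutation bound for the cylinder is also $128/227$. Indeed, counting the middle ring and the two outer rings separately shows that $1,\dots,6$ windows cover at most $4,8,11,13,14,15$ messages, and the planar staircase attains these numbers. So the permutation bound is not tight on this cylinder.

Finally, consider a single ring with $N=2$, $D=2$ and $K=7$, which lies beyond the threshold. Without wrap-around the capacity is $16/29\approx0.5517$. After the one wrap-around block is added, Theorem~\ref{thm:lin} limits every linear scheme to rate at most $896/1625\approx0.5514$.

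\end{document}
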